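# A THRESHOLD STATISTICAL RATE FOR APPROXIMATION TO BAYES RISK IN BOUNDED GAMES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This paper compares two ways of repeating one decision problem. In the first, the states are drawn independently from an unknown distribution. In the second, they form an arbitrary sequence. The sets of states and of decisions are unrestricted. Losses lie in $[0,1]$, and the set of available risk functions is convex and closed under pointwise convergence. In both cases performance is measured against the Bayes envelope of this same set.

Let $\rho_N$ be the min-max excess risk after $N$ independent observations, and $D^N$ the min-max regret in $N$ plays against arbitrary sequences. Sections 2–5 lead to Theorems 1 and 2, by which

$$N\rho_N=o\big((\log N/\log\log N)^2\big)\qquad\text{implies}\qquad D^N=o(N).$$

In particular, every such game which is statistically learnable at the rate $1/N$, or $(\log N)/N$, admits a no-regret strategy. The conclusion is uniform over all games obeying a given bound. It also holds when $N\rho_N$ is replaced by the bias of the cumulative empirical Bayes envelope. The proof uses Ramsey's theorem and supplies no explicit rate for $D^N/N$.

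Section 6 shows that the exponent 2 cannot be raised. Theorem 3 exhibits a game with countably many states in which

$$N\rho_N=O\big((\log N\,\log\log N)^2\big)\qquad\text{and}\qquad D^N\ge N/4 .$$

Section 7 discusses the hypotheses and what remains open.

## §1. INTRODUCTION

Hannan [6] showed that, in a bounded game with finitely many states, a player can come within $O(N^{1/2})$ of the Bayes envelope along every sequence of states. For general games he obtained a rate from a Hölder condition on the Bayes response. He also considered independent states, both in his appendix and as a source of lower bounds. His inequality (4.10) states that $D^N$ is at least

$$b_N=\sup_x\big[N\phi(x)-\mathbf E\,\phi(E^N)\big],$$

where $\phi$ is the Bayes envelope and $E^N$ counts a sample of size $N$ from $x$.

The question considered here is how much the independent case can say about the arbitrary one. In one direction the answer is familiar: averaging the decisions of a sequence strategy gives $\rho_N\le D^N/N$. The converse fails. Classification by thresholds has $\rho_N$ of order $N^{-1/2}$ and linear regret [3]. Monotone regression with squared error has the faster rate $N^{-2/3}$, and its regret is still linear [9].

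Accordingly, the known criteria for $D^N=o(N)$ are stated in terms of trees or dependent processes [1], [3], [11], [13]. Independent states are compared with arbitrary ones in [10]. Conditions on the loss which produce fast rates in each setting are compared in [5]. With $m$ states, the min-max regret of every proper loss has recently been determined within a factor of order $m\log N$ [17], a factor which gives no information when the states are unrestricted.

The main conclusion of this paper is that a sufficiently fast statistical rate forces no regret, without any assumption on dimension, entropy or stability. Up to powers of $\log\log N$, the dividing rate is

$$\frac{(\log N)^2}{N}.$$

To my knowledge, no earlier result deduces $D^N=o(N)$ from a statistical rate alone. The nearest in form is the theorem of Alon, Livni, Malliaris and Moran [2] that privately learnable binary classes are online learnable.

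The proof starts from a process which inflicts linear regret and lets copies of it branch along a tree. Ramsey's theorem produces a limiting form of the Bayes envelope which depends on times only through their order. If the order matters, the statistical rate is no better than $N^{-2/3}$, as in monotone regression. If it does not, a decision which profits from one branch profits equally from any single continuation of that branch. Different continuations then compete almost as the coordinates of a maximum do. This competition occurs on about $\log N$ levels of the tree, and costs about $(\log N)/N$ on each.

The use of Ramsey's theorem to obtain online learnability follows [2]. The passage from an order-invariant limit to one which is also invariant under subdivision is an idea of Brunel and Sucheston [4]. The alternative between growth and resemblance to a maximum goes back to James [7], and the example was suggested by his tree space [8]. Its analysis uses the leave-one-out identity, as in [15].

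# PART I. THE IMPLICATION

## §2. THE COMPONENT GAME AND THE CRITERIA

Player I has an arbitrary set $M$ of states. A state $\epsilon$ is identified with the unit mass at $\epsilon$. Measures $w$ on $M$ are finitely supported, $|w|$ is the total variation, and $x$ denotes a probability measure.

Player II's randomized strategies are represented by their risk functions. These form a nonempty set $S\subset[0,1]^M$ which is **convex and closed in the product topology**. The word *game* will always include these assumptions. They hold, for example, when the decisions form a compact metric space, the loss lies in $[0,1]$ and is continuous in the decision, and all mixtures are allowed. The Bayes envelope

$$\phi(w)=\min_{s\in S}ws \tag{1}$$

is defined for signed $w$. It is concave, positively homogeneous and 1-Lipschitz.

Write $E^k=\epsilon^1+\dots+\epsilon^k$. The three criteria are

$$D^N=\inf_{s^1,\dots,s^N}\ \sup_{\epsilon^1,\dots,\epsilon^N}\Big[\sum_{k=1}^N\epsilon^ks^k(\epsilon^1,\dots,\epsilon^{k-1})-\phi(E^N)\Big], \tag{2}$$

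$$\rho_N=\inf_{\hat s}\sup_x\big[\mathbf E\,x\hat s(\epsilon^1,\dots,\epsilon^N)-\phi(x)\big],\qquad b_N=\sup_x\big[N\phi(x)-\mathbf E\,\phi(E^N)\big]. \tag{3}$$

All rules take values in $S$, and in (3) the states are independent with law $x$. Restricting $x$ to finite support only weakens the hypotheses of Theorem 2.

II's sequence strategies form a compact convex set, on which the regret against each sequence is affine and continuous. The min-max theorem [16] therefore permits the interchange of the infimum with the supremum over finitely supported laws of the sequence. As in [6] and [1], this gives

$$D^N=\sup\ \mathbf E\Big[\sum_{k=1}^N\phi(x^k)-\phi(E^N)\Big], \tag{4}$$

where $x^k$ is the conditional law of $\epsilon^k$ given its predecessors.

Both statistical criteria will enter through one quantity. Define

$$\beta_N=\sup\big[\phi(w)-\mathbf E\,\phi(w+Z-\mathbf EZ)\big]. \tag{5}$$

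Here $Z$ ranges over finite sums of independent nonnegative random measures, each with finitely many values and mass at most $1/2$. The measure $w$ is subject to $w\ge200\,\mathbf EZ$ and $|w|\le N$.

Write $Y\preceq Y'$ if $\mathbf E\psi(Y)\le\mathbf E\psi(Y')$ for every convex $\psi$. Three standard facts will be used freely:

- A conditional expectation of $Y$ is $\preceq Y$.
- If $\mathbf EY=0$ and $0\le c\le1$, then $cY\preceq Y$.
- The relation is preserved under sums of independent terms.

**LEMMA 1.** *In every game,*

$$\beta_N\le1+\max_{k\le5N}b_k,\qquad\qquad \beta_N\le2+99\max_{0\le k\le N}(k+1)\rho_k .$$

**PROOF.** Fix $w\neq0$ and $Z$ as in (5), and put $\psi(y)=\phi(w)-\phi(w+y)$. This function is convex and vanishes at $0$. Let $\Pi(y)$ denote a Poisson sample of intensity $y$, and let $p=1/100$.

For a summand $Y$ of $Z$, complete $2Y$ to a probability measure with a dummy state, and draw $\epsilon^1$ from it. Let $x$ be the law of $\epsilon^1$. Form $\Pi(x)=\epsilon^1+\dots+\epsilon^J$ from further independent draws and an independent Poisson variable $J$ of mean 1. Off the dummy state,

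$$\mathbf E[\Pi(x)-x\mid Y]=2(1-e^{-1})(Y-\mathbf EY).$$

The coefficient exceeds 1. Since $2\mathbf EZ\le pw$, summation gives

$$Z-\mathbf EZ\ \preceq\ \Pi(pw)-pw\ \preceq\ \Pi(w)-w. \tag{6}$$

Now let $J=|\Pi(w)|$. Then $\mathbf E\psi(\Pi(w)-w)\le\mathbf Eb_J$. Moreover $b_J\le J$ and

$$\mathbf E[J;J>5N]\le2^{-5N}\mathbf E4^J\le(e^3/32)^N\le1.$$

This proves the first bound.

For the second, let the coordinates of $W$ be independent gamma variables with shapes $w_i$ and unit scale. Given $W$, let $C=\Pi(W/99)$, and put $\tilde C=C-\mathbf EC$. Then

$$\mathbf E[W\mid C]-w=(1-p)\tilde C.$$

The generating function of $C_i$ is $((1-p)/(1-pz))^{w_i}$. Thus $C_i$ has the law of $\sum_{k\ge1}kJ_k$, with independent Poisson variables $J_k$ of means $w_ip^k/k$.

The variable $W_i$ is the sum of the points of a Poisson process with intensity $w_ie^{-y}dy/y$. Since $e^{-2k-1}/(2k+1)\ge p^k/k$, the interval $[2k,2k+1]$ has a subset of intensity exactly $w_ip^k/k$. Condition on the counts $J_k$ in these subsets. The conditional mean of $W_i-w_i$ is $\sum y_k(J_k-\mathbf EJ_k)$, with $y_k\ge2k$. Hence

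$$\Pi(pw)-pw\preceq\tilde C,\qquad 2\tilde C\preceq W-w. \tag{7}$$

Given $W$ and $J=|C|$, the measure $C$ counts a sample of size $J$ from $W/|W|$. Apply to this sample a rule which is arbitrarily close to min-max for its size. No rule has expected $W$-loss below $\mathbf E\phi(\mathbf E[W\mid C])$, so

$$\mathbf E\big[|W|\rho_J\big]\ge\mathbf E\psi(W-w)-\mathbf E\psi((1-p)\tilde C)\ge\mathbf E\psi(2\tilde C)-\mathbf E\psi(\tilde C)\ge\mathbf E\psi(\tilde C).$$

By (6) and (7), the last term is at least $\mathbf E\psi(Z-\mathbf EZ)$. To bound the left side, use $\mathbf E[|W|/(J+1)]\le99$ on the event $J\le N$. On its complement use $\rho_J\le1$ and

$$\mathbf E[|W|;J>N]\le2\mathbf E[J;J>N]\le2^{1-N}(99/96)^N\le2.\qquad\blacksquare$$

For a class of games, $D^N$, $\rho_N$, $b_N$ and $\beta_N$ will denote suprema over the class. Lemma 1 remains true with this meaning.

## §3. AN ORDER-INVARIANT FORM OF THE ENVELOPE

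Fix a class of games, possibly with one member, for which

$$\gamma=\limsup D^N/N>0 .$$

By (2.4), for arbitrarily large $n$ there are a game and a process $\epsilon^1,\dots,\epsilon^n$ such that, with $s^*$ Bayes against $E^n$,

$$\sum_{k=1}^n\mathbf E[\phi(x^k)-\epsilon^ks^*]\ge0.9\,\gamma n.$$

Each term is at most 1. Hence at least $0.4\,\gamma n$ indices $k$ satisfy

$$\mathbf E\phi(x^k)-\mathbf E\,\epsilon^ks^*\ge\gamma/2. \tag{1}$$

These indices will be called *good*.

**Lines and marks.** A *line* is a sequence $\omega=(\omega_1,\omega_2,\dots)$ of positive integers. Two lines *split at time* $h$ if they first differ in place $h$.

A *mark* is a triple $(\omega,\tau,t)$ with real $0<\tau\le t$. It stands for the conditional law of the state at the *target time* $t$, given the history on $\omega$ through the *issue time* $\tau$. It is an *observation* if $\tau=t$ and a *forecast* if $\tau<t$. The marks $(\omega,\tau,t)$ and $(\omega',\tau,t)$ are identified when $\tau$ does not exceed the splitting time of their lines.

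Let $\mu$ be a finitely supported nonnegative measure on marks. Let $\kappa$ be a strictly increasing map from its issue, target and splitting times to the good indices of one of the processes above. Give each line of $\mu$ a copy $\epsilon_\omega$ of that process. The copies are generated step by step: lines splitting at $h$ share their draws through step $\kappa(h)$, and draw conditionally independently afterward.

Replace each mark $(\omega,\tau,t)$ by the random probability measure

$$\mathbf E\big[\epsilon_\omega^{\kappa(t)}\mid\epsilon_\omega^1,\dots,\epsilon_\omega^{\kappa(\tau)}\big].$$

This carries $\mu$ linearly to a random measure $w_\mu$ on $M$ of the same mass. Set

$$f_{n,\kappa}(\mu)=-\mathbf E\phi(w_\mu). \tag{2}$$

Ramsey's theorem [14] states that, for given $r$, $j$ and a finite number of colors, every coloring of the $r$-subsets of a sufficiently large finite set is constant on the $r$-subsets of some $j$-set.

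The expression (2) depends only on the weights of $\mu$, on its pattern of lines and ordered times, and on the image of $\kappa$. There are countably many patterns with rational weights. For each $j$, we may therefore select a process and $j$ of its good indices on which each of the first $j$ such expressions varies by at most $1/j$. Pass to a diagonal subsequence and use the Lipschitz property of $\phi$. Then, for every $\mu$,

$$f(\mu)=\lim f_{n,\kappa}(\mu)$$

exists, uniformly over maps $\kappa$ into the selected indices. The function $f$ is convex, positively homogeneous and 1-Lipschitz. It depends on the times, splitting times included, only through their order.

**Simple measures.** Cut the time axis at finitely many points, including the splitting times of the lines in use. For a line $\omega$ and a bounded open interval $I$ of this partition, a *cell* is either of the following:

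- the uniform distribution on the observations $(\omega,t,t)$, $t\in I$;
- the uniform distribution on the forecasts $\{\omega\}\times A\times I$, where $A$ is a cut point or an interval of the partition lying before $I$.

A *simple measure* is a finite nonnegative combination of cells.

Given a simple measure $\mu$, replace the uniform distribution on each interval $I$ by the uniform distribution on $\ell_I$ of its points, and evaluate $f$. The choice of points is immaterial. The value is nonincreasing in each $\ell_I$, by convexity, because the uniform distribution on $\ell+1$ points is the average of those on its $\ell$-subsets. Let $F(\mu)$ be the limit as all $\ell_I\to\infty$.

Refining the partition does not change $F(\mu)$. Indeed, on a common equally spaced grid the two discretizations differ by a total variation which tends to zero with the mesh.

To *truncate* a mark at $\tau_0$ is to replace its issue time $\tau$ by $\min(\tau,\tau_0)$.

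**LEMMA 2.** *On simple measures, $F$ has the following properties.*

*(a) It is convex, positively homogeneous and 1-Lipschitz in total variation. It is unchanged by relabelings of lines which preserve splitting times. It is also unchanged by strictly increasing piecewise affine changes of time, jumps allowed, which fix the splitting times in use.*

*(b) Suppose that each line in a set $\Omega$ splits, at or before $\tau_0$, from each line in use outside $\Omega$. Then truncating all marks on $\Omega$ at $\tau_0$ does not increase $F$.*

*(c) Let $p_i,q_i$ have mass at most 1, and let $k_i$ be positive integers. Suppose $\mu\ge50\sum k_i(p_i+q_i)$ and $|\mu|\le N$. For independent fair signs $\xi_i$,*

$$\mathbf EF\Big(\mu+\tfrac18\sum\sqrt{k_i}\,\xi_i(p_i-q_i)\Big)-F(\mu)\le\beta_N.$$

*(d) Let $\nu_i$ have masses at most $T$, where $T\ge1/2$, and let lines of different $\nu_i$ split at or before $\tau_0$. Let $\bar\nu_i$ be the truncation of $\nu_i$ at $\tau_0$. If $\mu$ has no issue time after $\tau_0$, $\mu\ge200\sum\bar\nu_i$ and $|\mu|\le N$, then*

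$$F\Big(\mu+\sum(\nu_i-\bar\nu_i)\Big)-F(\mu)\le2T\beta_N.$$

*(e) On one line, let $P$ be the observation cell on $(0,1)$, and let $R$ be a probability mixture of forecast cells issued at time 1. Then $F(P)\ge F(R)+\gamma/2$.*

**PROOF.** Part (a) follows from the construction. For a common partition, discretization is linear and positive. The remaining parts may therefore be checked for (2) and passed to the limits.

For (b), condition on the lines outside $\Omega$ and on the lines in $\Omega$ through step $\kappa(\tau_0)$. The conditional mean of $w_\mu$ is the measure belonging to the truncation, and Jensen's inequality applies.

For (c), fix the realization of all lines. In (2.5) take, for each $i$, $k_i$ summands equal to $w_{p_i}/2$ or $w_{q_i}/2$ with equal probability. Their centered sum is $T_i(w_{p_i}-w_{q_i})/4$, where $T_i$ is a sum of $k_i$ signs. From $\mathbf ET_i^4\le3k_i^2$ and Hölder's inequality, $\mathbf E|T_i|\ge\sqrt{k_i}/2$. By symmetry, $\xi_i\sqrt{k_i}/2\preceq T_i$.

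For (d), condition on all lines through step $\kappa(\tau_0)$. The $w_{\nu_i}$ are then independent with means $w_{\bar\nu_i}$, while $w_\mu$ is fixed. Divide all measures by $2T$ and apply (2.5).

For (e), part (a) allows $R$ to be a single cell. Take selected indices $k_0<k_1<\dots<k_\ell$, and use $k_1,\dots,k_\ell$ as the target times of both discretized measures. The value (2) for $P$ is at least $-\ell^{-1}\sum_{i\ge1}\mathbf E\epsilon^{k_i}s^*$. By concavity of $\phi$, the value for $R$, issued at $k_0$, is at most $-\ell^{-1}\sum_{i\ge1}\mathbf E\phi(x^{k_i})$. Now use (1). $\blacksquare$

## §4. INSENSITIVITY TO ORDER

Throughout this section it is assumed that

$$\liminf\beta_N/N^{1/3}=0. \tag{1}$$

**LEMMA 3.** *Let $\mu$ be simple, and let $I$ be a bounded open interval containing no splitting time in use and no atom of the issue time. Suppose that no forecast in $\mu$ has both its times in $I$. Then $F(\mu)$ is unchanged when the times lying in $I$ are redistributed uniformly over $I$.*

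**PROOF.** The marks with a time in $I$ fall into finitely many kinds, say $r$. A kind is determined by the line, the role of the time in $I$, and the piece of the partition containing the other time, if there is one. Keep the rest of $\mu$ fixed.

For $g_1,\dots,g_n\in\mathbb R_+^r$, divide $I$ into $n$ consecutive intervals and spread the masses $g_i$ of the several kinds uniformly over the $i$-th. Call the resulting value $\Psi(g_1,\dots,g_n)$. By Lemma 2(a), $\Psi$ is convex and does not depend on the lengths of the intervals. It is unchanged when a zero entry is inserted, or when an entry is split into proportional parts. It must be shown that $\Psi(g_1,\dots,g_n)=\Psi(\sum g_i)$.

First, merging adjacent entries cannot increase $\Psi$:

$$\Psi(\dots,a+b,\dots)\le\Psi(\dots,a,b,\dots). \tag{2}$$

To see this, place $a,b$ in positions $i,i+1$ among $\ell+1$ otherwise empty positions, and average over $i\le\ell$. The average is

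$$\big(a/\ell,\ (a+b)/\ell,\ \dots,\ (a+b)/\ell,\ b/\ell\big).$$

As $\ell\to\infty$ its value tends to the left side of (2), and convexity gives the inequality.

For the reverse inequality, let $g:[0,1]\to[c,\infty)^r$, with $c>0$, have Lipschitz constant $C>0$ in the $\ell_1$ norm. Put $g_i=g(i/n)/n$. Let $(u_1,\dots,u_n)$ be a subgradient of $\Psi$ at $(g_1,\dots,g_n)$, and put

$$V=\sum_{i<n}\|u_{i+1}-u_i\|_\infty.$$

Moving all the mass to the first position shows that

$$\Psi(g_1,\dots,g_n)\le\Psi\Big(\sum g_i\Big)+V\sum\|g_i\|_1. \tag{3}$$

It remains to bound $V$. Let $z_i=(g_i+g_{i+1})/2$ for $0\le i\le n$, with $g_0=g_{n+1}=0$. Since $z$ is the average of $(0,g_1,\dots,g_n)$ and $(g_1,\dots,g_n,0)$,

$$\Psi(z)\le\Psi(g_1,\dots,g_n).$$

For $0<i<n$, choose a signed coordinate vector $e_i$ with $e_i\cdot(u_{i+1}-u_i)=\|u_{i+1}-u_i\|_\infty$. Obtain $z'$ from $z$ by adding $Cn^{-2}\xi_ie_i$ to each of these $z_i$, with independent signs $\xi_i$. For large $n$ the entries stay nonnegative.

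Send $z'_0$ to position 1 and $z'_n$ to position $n$. Send each other $z'_i$ to position $i+1$ if $\xi_i=1$, and to position $i$ otherwise. This assignment preserves order, so by (2) it does not increase $\Psi$. The subgradient inequality then gives

$$\mathbf E\Psi(z')-\Psi(z)\ \ge\ \frac{CV}{2n^2}-\frac14\sum_{i=1}^{n-1}(g_{i+1}-g_i)\cdot(u_{i+1}-u_i)\ \ge\ \frac{CV}{4n^2}. \tag{4}$$

Put $k=\lfloor cn/(400C)\rfloor^2$ and multiply the entire measure by $T=n^2\sqrt k/(8C)$. Each perturbation now has size $\sqrt k/8$, and each perturbed coordinate has mass at least $Tc/n\ge50k$. By Lemma 2(c) with $q_i=0$, the left side of (4) is at most $\beta_N/T$, provided the multiplied measure has mass at most $N$.

Since $T$ is of order $n^3$, we may take $n$ of order $N^{1/3}$. Then $V=O(\beta_N/N^{1/3})$, which by (1) tends to zero along a subsequence.

Finally, every nonnegative step function on $[0,1]$ is an $L^1$ limit of functions such as $g$. The Lipschitz property of $F$, together with (2) and (3), completes the proof. $\blacksquare$

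Thus two measures satisfying the hypotheses of Lemma 3, and having the same redistribution, have the same value. This permits arbitrary rearrangement within $I$.

The *$h$-outline* of a mark is obtained by erasing the values of those of its times which exceed $h$, while retaining its line and whether it is an observation. Two simple measures are *$h$-equivalent* if they induce the same measure on $h$-outlines. A simple measure is *$h$-plain* if, whenever its issue time has an atom at some $a>h$, no mark is issued after $a$.

**LEMMA 4.** *Let $\mu$ and $\mu'$ be $h$-equivalent and carried by lines which split at or before $h$. If $\mu'$ is $h$-plain, then $F(\mu)\ge F(\mu')$. In particular, equality holds if both are $h$-plain.*

**PROOF.** Suppose the issue time has an atom at $a>h$. Shift all later times by 1. The atom may then be placed anywhere in $[a,a+1)$ without changing the value. Spreading it uniformly over $(a,a+1)$ does not increase $F$, since each discretization of the result is an average of such placements.

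If no mark is issued after $a$, truncation at $a$ undoes the spreading. By Lemma 2(b), the value is then unchanged. It therefore suffices to show that, when there are no atoms after $h$, the value depends only on the $h$-outlines.

Make $h$ a cut point. By Lemma 3, each interval of the partition after $h$ may be divided into three parts, holding respectively observation times, issue times of forecasts, and target times of forecasts. Sort all these parts into that order by exchanging adjacent ones. Lemma 3 permits each exchange, since two parts which are out of order cannot hold the two times of one forecast.

Now redistribute uniformly within each of the three resulting blocks. Up to a change of time after $h$, the measure obtained is determined by the $h$-outlines. $\blacksquare$

## §5. COMPETITION AMONG BRANCHES

Continue to assume (4.1). For large $N$ put $L=\log N$ and $K=\lceil L^5\rceil$. Let $H$ be the largest integer with $(4/\gamma)(1600K)^{H+1}\le N$, and put

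$$m_h=(1600K)^{H+1-h},\qquad 0\le h\le H+1.$$

Then $H\sim L/(5\log L)$.

A *node of level $h\le H$* is a word $v\in\{1,\dots,K\}^h$. Its parent is $v^-$ and its children are $v1,\dots,vK$. It is assigned the line $v111\cdots$, so that a node shares its line with its first child.

Define three probability measures on the line of a node $v$ of level $h$, working back from level $H$:

- $P_v$ is the observation cell on $(h,h+1)$.
- $U_v=(P_v+R_v)/2$.
- For $h=H$, $R_v$ is the forecast cell issued at $H+1$ with targets in $(H+1,H+2)$. For $h<H$, $R_v$ is the truncation at $h+1$ of $U_{vi}$, which is the same for every child.

Thus $R_v$ always consists of forecasts issued at $h+1$. For $v\neq\emptyset$ put $d_v=U_v-R_{v^-}$. Given weights $a_v$, with $a_\emptyset=m_0$, define

$$X_0=m_0U_\emptyset+(4/\gamma-1)m_0P_\emptyset,\qquad X_h=X_{h-1}+\sum_{|v|=h}a_vd_v. \tag{1}$$

The weights in $X_h$ are required to lie in $[m_j/2,2m_j]$ on levels $j<h$, and in $[0,2m_h]$ on level $h$. For $|v|<h$, the coefficient of $R_v$ in $X_h$ is

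$$a_v/2-\sum_ia_{vi}\ \ge\ \big(\tfrac14-\tfrac1{800}\big)m_{|v|}. \tag{2}$$

Hence $X_h$ is a simple measure. Its mass is $4m_0/\gamma\le N$.

**LEMMA 5.** *(a) For $h\geq1$, $F(X_h)$ is nondecreasing in each weight of level $h$, and is unchanged by permutations of these weights among siblings.*

*(b) For $j<h$, $\ 0\le F(X_h)-F(X_j)\le4m_{j+1}\beta_N$.*

*(c) $F(X_0+m_1d_1)-F(X_0)\ge\gamma m_1/8$.*

*(d) If $1\le h<H$, the weights of level $h$ are at least $m_h/2$, and $0<\lambda\le m_{h+1}/m_h$, then*

$$F\Big(X_h+\lambda\sum_{|v|=h}a_vd_{v1}\Big)-F(X_h)\ \ge\ \lambda\big[F(X_h)-F(X_{h-1})\big].$$

**PROOF.** (a) Setting one weight of level $h$ to zero truncates one line at $h$. By Lemma 2(b), the convex function of that weight is least at zero, and so is nondecreasing. The symmetry is part of Lemma 2(a).

(b) For $|v|=j+1$, let $\nu_v$ be $a_vU_v$ plus the terms of (1) belonging to the proper descendants of $v$. This is a nonnegative measure of mass $a_v\le2m_{j+1}$. Its truncation at $j+1$ is $a_vR_{v^-}$. Also $X_j\ge200\sum_{|v|=j+1}a_vR_{v^-}$, because $m_j/4=400Km_{j+1}$. Apply Lemma 2(b) and (d).

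(c) Write $P,R$ for $P_\emptyset,R_\emptyset$, and put $m=4m_0/\gamma$. By Lemma 2(a) and (e),

$$F(X_0)\ge mF(P)-m_0\ge F(mR)+m_0.$$

Now $X_0=mR+c_0(P-R)$ with $c_0=m-m_0/2$. The convex function $c\mapsto F(mR+c(P-R))$ therefore has slope at least $\gamma/4$ beyond $c_0$. By Lemma 4 with $h=0$,

$$F(X_0+m_1d_1)\ge F\big(X_0+\tfrac12m_1(P-R)\big),$$

and (c) follows.

(d) Put

$$\Delta=\tfrac12\sum_{|v|=h}a_v(P_v-R_v).$$

The measure $X_h+\lambda\Delta$ is $h$-plain, and is $h$-equivalent to the first measure in (d). By Lemma 4 and convexity, the left side of (d) is at least $\lambda[F(X_h)-F(X_h-\Delta)]$. It remains to prove

$$F(X_h-\Delta)\le F(X_{h-1}). \tag{3}$$

Write $X_{h-1}=\mu+\frac12\sum_{|u|=h-1}a_uR_u$. All marks of $\mu$ are issued before $h$. The measure

$$X_h-\Delta=X_{h-1}+\sum_{|v|=h}a_v(R_v-R_{v^-})$$

is a convex combination of measures $\mu+\frac12\sum_ua_uR_{u'}$, in which each $u'$ is either $u$ or a child of $u$. By symmetry, it is enough to bound the value of such a measure when every $u'$ is $u$ or $u1$.

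This measure is $h$-plain, and its lines split at or before $h-1$. By Lemma 4, all its target times after $h$ may be moved into $(h+1,h+2)$ without changing its value.

On the lines with $u'=u$, next postpone the issue time $h$ to $h+1$. Truncating these lines at $h$ undoes the change, so the change cannot decrease $F$. The result is $(h-1)$-plain and is $(h-1)$-equivalent to $X_{h-1}$, which is also $(h-1)$-plain. Lemma 4 now gives (3). $\blacksquare$

Part (d) says that the gain per unit weight obtained on one level is available on the next, from a single child of each node. If using all the children adds little to this gain, the children behave like the coordinates of a maximum. Part (b) prevents the gain from growing too often.

**THEOREM 1.** *There is an absolute constant $c>0$ with the following property. Consider any class of games with convex, pointwise closed risk sets and losses in $[0,1]$. If $\gamma=\limsup D^N/N>0$, then for all sufficiently large $N$,*

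$$\min\Big\{\max_{k\le N}k\rho_k,\ \max_{k\le N}b_k\Big\}\ \ge\ c\,\gamma\Big(\frac{\log N}{\log\log N}\Big)^2 .$$

**PROOF.** By Lemma 1, it suffices to prove a bound of this form for $\beta_N$. This is immediate if (4.1) fails, and also for any large $N$ with $\beta_N>L^2$. Assume therefore (4.1) and $\beta_N\le L^2$. All estimates below are for $N$ large in terms of $\gamma$. Put

$$\eta=L^{-3},\qquad\Lambda=\gamma H/100.$$

*Choice of weights.* Random weights will be chosen level by level, independently across levels. Suppose their laws are fixed on the levels before $h$. Define the numbers $A_h$, $B_h$ and $\delta_h$ by

$$m_hA_h=\mathbf E\Big[F\Big(X_{h-1}+m_h\sum_{|u|=h-1}d_{u1}\Big)-F(X_{h-1})\Big],$$

$$m_hB_h=\mathbf E\Big[F\Big(X_{h-1}+m_h\sum_{|v|=h}d_v\Big)-F(X_{h-1})\Big],$$

$$\delta_h=\min\{1/4,\ A_h/\Lambda\}.$$

By Lemma 5(b) and (c), $0\le A_h\le4L^2$ and $A_1\ge\gamma/8$.

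If $B_h\ge(1+\delta_h/2)A_h$, call level $h$ *passive* and give all its nodes the weight $m_h$. For $h<H$, Lemma 5(d) yields

$$A_{h+1}\ge B_h\ge(1+\delta_h/2)A_h. \tag{4}$$

Otherwise call the level *active*, and take $a_v=m_h(1+\delta_h\zeta_v)$, with the $\zeta_v$ independent and uniform on $[-1,1]$. The probability that some node of level $h-1$ has no child with $\zeta_v\ge1-\eta$ is at most

$$K^H(1-\eta/2)^K\le e^{L-L^2/2}\le\eta.$$

Outside this event, keep one such child of each node, lower its weight to $m_h(1+\delta_h(1-\eta))$, and set the other weights of the level to zero. By Lemma 5(a), this does not increase $F$, and the children kept may be taken to be first children. On the exceptional event use $F(X_h)\ge F(X_{h-1})$. Convexity and the independence of the levels give

$$\mathbf E[F(X_h)-F(X_{h-1})]\ge(1-2\eta)(1+\delta_h)m_hA_h. \tag{5}$$

For $h<H$, apply Lemma 5(d) with $\lambda=m_{h+1}/((1+\delta_h)m_h)$. Since $\lambda a_v\le m_{h+1}$, Lemma 5(a) and (5) yield

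$$A_{h+1}\ge(1-2\eta)A_h. \tag{6}$$

It follows from (4) and (6) that $A_h\ge\gamma/9$ and $\delta_h\ge1/L$ on every level.

*At least half the levels are active.* Consider the increasing function

$$\Xi(A)=4\log A-\Lambda/A.$$

Since $(4+\Lambda/A_h)\delta_h\ge1$, a passive level $h<H$ increases $\Xi(A_h)$ by at least

$$\Big(4+\frac{\Lambda}{A_h}\Big)\frac{\delta_h/2}{1+\delta_h/2}\ge\frac49.$$

By (6), the active levels decrease it by a total of $O(\eta H^2)=o(1)$. On the other hand,

$$\Xi(A_H)-\Xi(A_1)\le4\log(32L^2/\gamma)+8\Lambda/\gamma=0.08H+o(H).$$

There are therefore at most $0.18H+o(H)$ passive levels.

*Sampling noise.* Put $k_h=m_h/200$. On every active level $h$, add $\xi_v\sqrt{k_h}/8$ to each weight, with independent signs $\xi_v$. Before this is done,

$$X_H\ge50\sum_{v\ne\emptyset}k_{|v|}(U_v+R_{v^-}).$$

Indeed, the coefficients of $P_v$ and $R_v$ on the right are at most $(\frac18+\frac1{6400})m_{|v|}$, while those on the left are at least the bound in (2). Lemma 2(c) shows that the noise increases $\mathbf EF(X_H)$ by at most $\beta_N$.

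To bound the same increase from below, add the noise one level at a time, beginning with the deepest. On an active level $h$, it changes $\zeta_v$ to $\zeta_v+\sigma\xi_v$, where

$$\sigma^2=\frac1{12800\,\delta_h^2m_h}\le1.$$

In particular, all weights remain in the required ranges.

Let $\Theta(y)$ be the expected value of $F(X_H)$ when level $h$ has the weights $m_h(1+\delta_hy_v)$, the deeper levels carry their noise, and the shallower ones do not. This function is convex for $|y_v|\le2$. By Lemma 5(b), (5) and the definition of an active level,

$$\mathbf E\Theta(\zeta)-\Theta(0)\ \ge\ m_hA_h\big[(1-2\eta)(1+\delta_h)-(1+\delta_h/2)\big]-4m_{h+1}\beta_N\ \ge\ \tfrac14m_h\delta_hA_h. \tag{7}$$

The last step uses $\delta_h\ge1/L$, $A_h\ge\gamma/9$ and $4m_{h+1}\beta_N\le m_hL^{-3}$.

For a single uniform variable $\zeta$, an independent sign $\xi$ and $0\le\sigma\le1$, we claim that

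$$(1+\sigma^2/3)\,\zeta\ \preceq\ \zeta+\sigma\xi. \tag{8}$$

Both sides are symmetric, so it suffices to compare the means of $(y-a)_+$ for $a\ge0$. Put $b=1-a\le1$. The mean on the left is at most $\frac14(b+\sigma^2/3)_+^2$. The mean on the right is $\frac18[(b+\sigma)_+^2+(b-\sigma)_+^2]$. For $b\ge\sigma$, the comparison follows from $2b/3+\sigma^2/9\le1$. For $b<\sigma$, it follows from $\sqrt2\,(b+\sigma/3)\le b+\sigma$.

Apply (8) in each coordinate, and then use convexity along rays from $0$. By (7), the noise on level $h$ contributes at least

$$\frac{\sigma^2}3\big[\mathbf E\Theta(\zeta)-\Theta(0)\big]\ \ge\ \frac{A_h}{153600\,\delta_h}\ \ge\ \frac{\Lambda}{153600}.$$

Summation over the active levels gives

$$\beta_N\ \ge\ \frac H2\cdot\frac{\gamma H}{100\cdot153600}\ \ge\ 10^{-9}\gamma\Big(\frac{L}{\log L}\Big)^2.\qquad\blacksquare$$

**THEOREM 2.** *Let $r_N=o((\log N/\log\log N)^2)$ be nonnegative. There is a sequence $\theta_N\to0$, depending only on $(r_N)$, with the following property. If a game with a convex, pointwise closed risk set and losses in $[0,1]$ satisfies*

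$$N\rho_N\le r_N\ \text{ for all }N,\qquad\text{or}\qquad b_N\le r_N\ \text{ for all }N,$$

*then $D^N\le\theta_NN$ for all $N$. Moreover, II has one strategy, not depending on $N$, whose regret is at most $o(N)$ uniformly in I's moves.*

**PROOF.** Apply Theorem 1 to the class of all games satisfying the first condition, and to the class satisfying the second. Since $\max_{k\le N}r_k=o((\log N/\log\log N)^2)$, both classes have $\gamma=0$.

For the last assertion, play successive blocks of lengths $1,2,3,\dots$, using in each a strategy within 1 of min-max. By superadditivity of $\phi$, the total regret is at most the sum of the block regrets. The completed blocks contribute at most $o(N)$, and the unfinished block has length $O(N^{1/2})$. $\blacksquare$

# PART II. SHARPNESS

## §6. A GAME OF FLOWS ON THE BINARY TREE

Let $M$ be the set of nonempty finite binary words. A decision is a probability measure $\pi$ on infinite binary words, and $\pi(v)$ denotes the mass of the words beginning with $v$. The loss in state $v$ is $1-g(\pi(v))$, where

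$$g(0)=0,\qquad g'(y)=1-\frac1{\log\log(c_1/y)},\qquad c_1=\exp(e^2).$$

Thus $g$ is continuously differentiable on $[0,1]$, with $1/2\le g'\le1$, and

$$-g''(y)=\frac1{y\lambda(y)},\qquad \lambda(y)=\log(c_1/y)\,\big(\log\log(c_1/y)\big)^2. \tag{1}$$

The function $\lambda(y)$ decreases and $y\lambda(y)$ increases.

Let $S$ consist of all functions in $[0,1]^M$ which are pointwise at least the loss function of some decision. It is convex because $g$ is concave, and closed because the decisions form a compact set on which each $\pi(v)$ is continuous.

**THEOREM 3.** *In this game $D^N\ge N/4$ for every $N$, while*

$$N\rho_N+b_N=O\big((\log N\,\log\log N)^2\big).$$

*The statistical bound is attained by a decision which is Bayes against the sample.*

**PROOF.** Let I choose an infinite word by fair coin tosses and play its successive prefixes. When the previous state is $v$, II's expected loss is at least

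$$1-\tfrac12\big[g(\pi(v0))+g(\pi(v1))\big]\ge1-g(1/2).$$

The point mass at the chosen word loses $1-g(1)$ on every play. Since $g(1)-g(1/2)\ge1/4$, the first assertion follows.

For the second, fix a Bayes decision for each multiset of states. Let $v_1,\dots,v_N$ be any sample and $\pi$ its Bayes decision, and put $y_j=\pi(v_j)$. For an index $i$, let $\pi'$ be the Bayes decision with $v_i$ omitted, and put $y'_j=\pi'(v_j)$. The omission increases the loss at $v_i$ by at most

$$\Delta_i=(y_i-y'_i)_+.$$

The first-order conditions for the two decisions are

$$\sum_jg'(y_j)(y'_j-y_j)\le0,\qquad\sum_{j\ne i}g'(y'_j)(y_j-y'_j)\le0.$$

Adding them gives

$$\sum_{j\ne i}\big(g'(y'_j)-g'(y_j)\big)(y_j-y'_j)\le\Delta_i.$$

Every term on the left is nonnegative. Put $\lambda_N=\lambda(N^{-2})$, so that $y\lambda(y)\le\lambda_N(y+N^{-2})$ for all $y$. By (1),

$$\sum_{j\ne i}\frac{(y_j-y'_j)_+^2}{y_j+N^{-2}}\le\lambda_N\Delta_i. \tag{2}$$

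Write $i\prec j$ if $v_i$ is a proper prefix of $v_j$, or if $v_i=v_j$ and $i<j$. For an infinite word $\omega$ beginning with $v_i$, let $n_i(\omega)$ count the $j\succ i$ for which $v_j$ is a prefix of $\omega$. Let $n_i$ be the maximum of $n_i(\omega)$.

By the first-order condition against all other decisions, $\pi$ is carried by words $\omega$ which maximize the sum of $g'(y_j)$ over the sampled prefixes of $\omega$. Compare such a word beginning with $v_i$ with one attaining $n_i$. The terms with $j=i$ or $j\prec i$ are common to both, and $1/2\le g'\le1$. Hence

$$n_i(\omega)\ge n_i/2\quad\text{for $\pi$-almost all $\omega$ beginning with $v_i$.} \tag{3}$$

For $1\le r\le\lceil n_i/2\rceil$, let $J_r$ be the set of $j\succ i$ with exactly $r-1$ indices strictly between $i$ and $j$ in the order $\prec$. The cylinders of the words $v_j$, $j\in J_r$, are disjoint. By (3), they cover the cylinder of $v_i$ up to a $\pi$-null set. Therefore

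$$\sum_{j\in J_r}y_j=y_i,\qquad\sum_{j\in J_r}y'_j\le y'_i.$$

By the Schwarz inequality, each $J_r$ contributes at least $\Delta_i^2/(y_i+1/N)$ to the left side of (2). The sets $J_r$ are disjoint, so $n_i\Delta_i\le2\lambda_N(y_i+1/N)$. Since also $\Delta_i\le y_i$,

$$\Delta_i\le3\lambda_N\,\frac{y_i+1/N}{n_i+1}.$$

Along any one word $\omega$, the numbers $n_i(\omega)$ are distinct integers in $[0,N-1]$. Hence

$$\sum_i\frac{y_i}{n_i+1}\le\int\sum_{i:\ v_i\text{ a prefix of }\omega}\frac1{n_i(\omega)+1}\ \pi(d\omega)\le1+\log N.$$

It follows that, for every sample,

$$\sum_i\Delta_i\le3\lambda_N(2+\log N). \tag{4}$$

Now draw the sample independently from $x$, and let $s(\cdot)$ be the loss function of the chosen Bayes decision. By symmetry, the expected total increase in loss due to the $N$ omissions equals

$$N\big[\mathbf E\,xs(E^{N-1})-\phi(x)\big]+\big[N\phi(x)-\mathbf E\,\phi(E^N)\big].$$

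Both brackets are nonnegative, so the right side of (4) bounds both $N\rho_{N-1}$ and $b_N$. Finally, $\lambda_N=O(\log N\,(\log\log N)^2)$. $\blacksquare$

Theorems 2 and 3 show that, for the games of Section 2, the condition $\rho_N=O((\log N)^a/N)$ implies $D^N=o(N)$ for every $a<2$, and for no $a>2$.

## §7. THE HYPOTHESES; REMAINING QUESTIONS

The closure assumption cannot simply be omitted. Let states and decisions be positive integers, with loss 1 when the state exceeds the decision and 0 otherwise. The largest observed state has risk at most $1/(N+1)$. Yet I can inflict a loss arbitrarily near 1 on any countably additive mixture of decisions. Closing the risk set adds the zero function and removes the difficulty. In general, closure leaves $\phi$ and $b_N$ unchanged and does not increase $\rho_N$. A statistical bound for any convex risk set in $[0,1]^M$ therefore yields the conclusion of Theorem 2 for its closure.

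It is also essential that II be compared with the Bayes envelope of all of II's own strategies. If the comparison is only with the threshold indicators under squared error, while predictions are unrestricted, then the excess risk can be made $O((\log N)/N)$ [12], although the regret is linear.

Two questions are left open. The rates in Theorems 2 and 3 differ by a factor $(\log\log N)^4$, so the case $a=2$ is undecided. Further, the proof of Theorem 2 is not constructive. It gives neither the best sequence $\theta_N$ nor a usable strategy, even when $N\rho_N$ is bounded.
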